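# A POLYNOMIAL TIME MAXIMUM MODULUS PRINCIPLE AND ITS COLOURFUL RELATIVES

Claude

*Autonomous unpublished manuscript*

We study a search version of the maximum modulus principle. Bounded holomorphic functions on a convex domain in $\mathbb C^m$, accessible only by evaluation, define a complex curve through a given regular point. The task is to follow this curve to within $\epsilon$ of the boundary, ending where a given function has lost at most a fraction $\eta$ of its modulus. We give a deterministic algorithm that is polynomial in $m$, $\log(1/\epsilon)$, $1/\eta$, and logarithmic bounds on the data at the starting point. Nothing is assumed about degrees, or about conditioning elsewhere.

One consequence is an analogue of the Bárány–Onn search problem for linear dependence. Given complex algebraic cones in $\mathbb C^d$ of total dimension more than $d$, each presented by equations and a regular point, we find in polynomial time linearly dependent vectors, one $\epsilon$-close to each cone. At total dimension $d$ the existence question is $\mathcal{NP}$-hard. We also find, up to residual $\epsilon$, zeros of holomorphic maps that satisfy a boundary inequality, solutions of hypersurface Schubert problems, and roots of sparse systems with a common support and binary exponents.

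**1. Introduction.** Given subsets of a vector space, called *colours*, a *colourful set* consists of one point of each. Bárány (1982) proved that $d+1$ positively dependent colours in $\mathbb R^d$ have a positively dependent colourful set. Bárány and Onn (1997) studied positive and linear dependence side by side. They showed that with $d$ colours both decision problems are $\mathcal{NP}$-complete, and asked whether the set guaranteed by $d+1$ colours can be found efficiently. Hajiaghayi (2026) recently gave a randomized polynomial time algorithm for it.

For linear dependence and finite colours the search question is trivial, since any $d+1$ vectors will do. It becomes substantial when the colours are algebraic and are counted by their dimensions. By a *cone* we mean an irreducible algebraic subset of $\mathbb C^d$, of positive dimension, that is closed under scalar multiplication.

**THEOREM 1.1. COLOURFUL DIMENSION THEOREM.** *If $X_1,\dots,X_k\subset\mathbb C^d$ are cones with $\sum_i\dim X_i>d$, then there are linearly dependent nonzero vectors $s_i\in X_i$.*

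This is the projective dimension theorem (Hartshorne 1977, §I.7), applied to $X_1\times\dots\times X_k$ and the $d$ equations $\sum_i x_i=0$.

Throughout, *rational* means having coordinates in $\mathbb Q(i)$. A cone is *presented* by forms $G_1,\dots,G_c$ and a nonzero rational point at which they vanish and have independent gradients. The cone is the component of their zero set through that point. It need not be a complete intersection, and its degree may be exponentially large.

**Colourful dependence problem.** Given $\epsilon>0$ and presented cones as in Theorem 1.1, find linearly dependent nonzero rational vectors $s_i$ with $\operatorname{dist}(s_i,X_i)\le\epsilon\|s_i\|$.

We solve this problem in deterministic polynomial time. The solution is not algebraic. It rests on the following problem about arbitrary holomorphic functions.

**Maximum modulus problem.** Given are an open convex set $\Omega\subset\mathbb C^m$, $m\ge2$, possibly unbounded, and holomorphic functions $h_1,\dots,h_m,g$ of modulus at most $1$ on $\Omega$. Put $H=(h_1,\dots,h_m)$ and $F=(h_1,\dots,h_{m-1})$. Also given are positive integers $B$ and $1/\eta$, a rational point $a\in\Omega$, and a rational $\epsilon\in(0,1)$. The last two have bit size at most $B$, and
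$$|\det DH(a)|\ge e^{-B},\qquad |g(a)|\ge e^{-B}.$$
Let $\Gamma$ be the connected component through $a$ of the curve $\{z: F(z)=F(a),\ \operatorname{rank}DF(z)=m-1\}$. Find a rational $z\in\Omega$ with
$$\operatorname{dist}(z,\partial\Omega)\le\epsilon,\quad \operatorname{dist}(z,\Gamma)\le\epsilon,\quad \|F(z)-F(a)\|\le\epsilon,\quad |g(z)|\ge(1-\eta)|g(a)|.$$

The set $\Omega$ is given by a membership oracle. The functions are given by an oracle that returns any requested number of digits of their values at a rational point. We count Turing machine steps, including the writing of queries and the reading of answers. Functions with a known bound other than $1$ are handled by scaling.

The paper is organized as follows. In §2 we parametrize $\Gamma$ by the flow of a vector field in complex time, and introduce the *exit radius*, the radius of the largest disc of times on which the flow is defined. In §3 we show that this global quantity can be approximated from polynomially many Taylor coefficients. In §4 we use it to reach the boundary. Sections 5–7 contain the applications. The main results are listed below; all the algorithms are deterministic.

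- **Theorem 4.3.** The maximum modulus problem can be solved in time polynomial in $m$, $B$ and $1/\eta$.
- **Theorem 5.1.** Let $f$ be a bounded holomorphic map from a bounded convex domain in $\mathbb C^n$ to $\mathbb C^n$, with $\|f\|>(1+\eta)\|f(a)\|$ within distance $\epsilon$ of the boundary. Given $a$, a point with $\|f\|\le\epsilon$ can be found in time polynomial in $n$, $1/\eta$, and the bit sizes of $a$, $\epsilon$ and the bounds.
- **Theorem 6.2.** The colourful dependence problem can be solved in time polynomial in the input size, with degrees in unary, and in $\log(1/\epsilon)$.
- **Theorems 7.1 and 7.2.** In time polynomial in the input size and $\log(1/\epsilon)$, one can find a $k$-plane that meets, up to $\epsilon$, each of $k(d-k)$ subspaces of codimension $k$ in $\mathbb C^d$. One can also solve, to residual $\epsilon$, any $n$ Laurent equations in $n$ unknowns with a common full-dimensional support written in binary.

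The resulting picture for colourful sets is as follows.

| | Positive dependence, finite positively dependent colours | Linear dependence, presented complex cones |
|---|---|---|
| $d$ colours, or total dimension $d$ (decide) | $\mathcal{NP}$-complete (Bárány and Onn) | $\mathcal{NP}$-hard (Proposition 6.3) |
| $d+1$ colours, or total dimension $d+1$ (find) | Randomized polynomial time (Hajiaghayi) | Deterministic polynomial time, to accuracy $\epsilon$ (Theorem 6.2) |

Following a level curve along the vector field of Jacobian cofactors is classical over the reals (Branin 1972, Smale 1976). There it finds Brouwer fixed points, a task that needs exponentially many evaluations for Lipschitz maps (Hirsch, Papadimitriou and Vavasis 1989).

Over $\mathbb C$, path following is usually analyzed through condition numbers along the path (Shub and Smale 1993; Malajovich 2019 for sparse systems). For dense systems this yields polynomial average or smoothed time (Beltrán and Pardo 2009, Bürgisser and Cucker 2011, Lairez 2017). Aldi, Gharibian and Rudolph (2024) study the worst case, and record the search problem for $n$ forms in $n+1$ variables as open. Its residual version is the case $X=\mathbb C^{n+1}$ of Theorem 6.1.

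Estimating the distance to an obstruction from Taylor coefficients is in the spirit of Turán's proximity test for univariate polynomials (see Pan 1997). Our main technical step is to show that such an estimate can be certified for these flows in every dimension.

**2. Complex time and the exit radius.** We fix the data of the maximum modulus problem. Norms are Euclidean, and $\mathbb D(\rho)$ is the open disc of radius $\rho$ about $0$. The symbol $\operatorname{poly}$ denotes a polynomial with absolute coefficients, which may differ between occurrences.

Put $\delta(z)=\operatorname{dist}(z,\partial\Omega)$. This is finite by Liouville's theorem, and concave on $\Omega$. For $Q\ge m$ let $\Omega_Q=\{z\in\Omega:\delta(z)\ge e^{-Q}\}$.

Let $U(z)$ be the vector of signed maximal minors of $DF(z)$, so that
$$DF\cdot U=0,\qquad Dh_m\cdot U=\det DH .$$
By the Cauchy–Binet formula, $\|U\|$ is the product of the singular values of $DF$. By Cauchy's estimates,

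$$\|DH\|,\ \|Dg\|,\ \|D^2F\|,\ \|U\|,\ \|DU\|,\ \|D^2U\|\ \le\ e^{\operatorname{poly}(Q)}\quad\text{on }\Omega_Q. \tag{1}$$

Let $\varphi_z$ be the holomorphic solution of $\varphi'=U(\varphi)$ with $\varphi(0)=z$. The map $F$ is constant along it. The *exit radius* $r(z)$ is the supremum of those $\rho$ for which $\varphi_z$ extends to a holomorphic map $\mathbb D(\rho)\to\Omega$.

**PROPOSITION 2.1.**

(a) *If $q:\mathbb D(\rho)\to\Omega$ is holomorphic, then $\delta(q(t))\ge\delta(q(0))\,(\rho-|t|)/(\rho+|t|)$.*

(b) *We have $r(z)\ge e^{-\operatorname{poly}(Q)}$ on $\Omega_Q$, and $r(a)\le e^B$.*

(c) *Let $r(z)<\infty$. Then $t\mapsto r(\varphi_z(t))$ is $1$-Lipschitz on $\mathbb D(r(z))$. Moreover, there is $t_*$ with $|t_*|=r(z)$ such that $r(\varphi_z(t))\le|t-t_*|$ on this disc.*

**PROOF.** (a) The function $\delta$ is the infimum of the distances to the supporting hyperplanes of $\Omega$. Each such distance, composed with $q$, is positive and harmonic. Apply Harnack's inequality.

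(b) The first bound follows from (1) and the local existence theorem. The second is Cauchy's estimate for $h_m\circ\varphi_a$, whose derivative at $0$ is $\det DH(a)$.

(c) Let $y=\varphi_z(t)$. The map $s\mapsto\varphi_y(s-t)$ agrees with $\varphi_z$ on the intersection of their discs. Hence $r(\varphi_z(s))\ge r(y)-|s-t|$, which gives the Lipschitz bound.

If $\varphi_z$ extended, with values in $\Omega$, across every point of the circle $|t|=r(z)$, it would extend to a larger disc. Let $t_*$ be a point across which it does not. Then $r(y)>|t-t_*|$ is impossible, since $\varphi_y(s-t)$ would be such an extension. $\square$

The next lemma says that an approximate solution on a disc forces the true solution to exist on almost the same disc. Gronwall's inequality alone would require doubly exponential accuracy. We do better by using the $m-1$ conserved quantities.

**LEMMA 2.2.** *There is a polynomial $P$ with the following property. Let $1/Q\le\theta\le1/3$ and $e^{-Q}\le\rho\le e^Q$. Let $q:\mathbb D(\rho)\to\Omega_Q$ be holomorphic, with*
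$$\|U(q(0))\|\ge e^{-Q},\qquad \|q'-U(q)\|\le\tau\le e^{-P(Q)} .$$
*Then* (a) *$\|U(q(t))\|\ge e^{-P(Q)}$ for $|t|\le(1-\theta)\rho$, and* (b) *$r(q(0))\ge(1-\theta)\rho$.*

**PROOF.** (a) Put $V=U\circ q$. By (1) there is $M=e^{\operatorname{poly}(Q)}\ge1$ with $\|V\|\le M$ and $\|V'\|\le M(\|V\|+\tau)$. Fix $t_1$ with $|t_1|\le(1-\theta)\rho$, and put $\nu=\|V(t_1)\|+\tau$. By Gronwall's inequality, $\|V\|\le3\nu$ within distance $s=\min\{1/M,\theta\rho/2\}$ of $t_1$.

Let $b=t_1/\rho$. The map $\psi(u)=\rho(u+b)/(1+\bar bu)$ takes the unit disc onto $\mathbb D(\rho)$, and $|\psi(u)-t_1|\le2\rho|u|$ for $|u|\le1/2$. So $\|V\circ\psi\|\le3\nu$ for $|u|\le\kappa:=s/(2\rho)$. Since $\psi(-b)=0$ and $|b|\le1-\theta$, the three circles theorem gives
$$e^{-Q}\le\|V(0)\|\le(3\nu)^\beta M,\qquad \beta=\frac{\log(1-\theta)}{\log\kappa}\ge\frac1{\operatorname{poly}(Q)} .$$
Thus $\nu\ge e^{-\operatorname{poly}(Q)}$, with a polynomial that does not depend on $\tau$. This proves (a) when $\tau$ is at most half of that bound.

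(b) In this part, $O(\cdot)$ hides factors $e^{\operatorname{poly}(Q)}$ that do not depend on $\tau$. Put $z=q(0)$, $w=\varphi_z-q$, and $s_0=\min\{r(z),(1-\theta)\rho\}$. For $s<s_0$ let $E=E(s)=\max_{|t|\le s}\|w(t)\|$. We claim that

$$E\le e^{-Q}/2\quad\Longrightarrow\quad E\le C(E^2+\tau),\qquad\text{where } C=e^{\operatorname{poly}(Q)}. \tag{2}$$

Under the hypothesis, the segment from $q(t)$ to $\varphi_z(t)$ lies in $\Omega_{Q+1}$, so (1) applies on it. Write $w=\alpha V+v$ with $v\perp V$. By (a), $\alpha=O(1)$, the kernel of $DF(q)$ is spanned by $V$, and the inverse of $DF(q)$ on $V^\perp$ has norm $O(1)$.

The map $F(\varphi_z)$ is constant, while $(F\circ q)'=DF(q)(q'-V)=O(\tau)$. Hence
$$DF(q)v=DF(q)w=F(\varphi_z)-F(q)+O(E^2)=O(E^2+\tau),$$
and so $v=O(E^2+\tau)$.

To bound $\alpha$, restrict to a radius $t=\zeta x$ with $|\zeta|=1$ and $x\ge0$. Let a dot denote $d/dx$. Then
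$$\dot w=\zeta\,DU(q)w+O(E^2+\tau),\qquad \dot V=\zeta\,DU(q)V+O(\tau).$$
Therefore
$$\dot\alpha V+\dot v=\dot w-\alpha\dot V=\zeta\,DU(q)v+O(E^2+\tau)=O(E^2+\tau).$$
Take the inner product with $V$, and use $\langle\dot v,V\rangle=-\langle v,\dot V\rangle=O(E^2+\tau)$. This gives $\dot\alpha=O(E^2+\tau)$. Since $\alpha(0)=0$ and $\rho=O(1)$, claim (2) follows.

Let $E_0=\min\{e^{-Q}/2,1/(4C)\}$, and require $\tau\le E_0/(4C)$. By (2), the continuous function $E(s)$ never equals $E_0$. As $E(0)=0$, it stays below $E_0$, so $\varphi_z$ maps $\mathbb D(s_0)$ into $\Omega_{Q+1}$. If $r(z)<(1-\theta)\rho$, then $r(\varphi_z(t))$ is bounded away from zero on all of $\mathbb D(r(z))$, by Proposition 2.1(b). This contradicts Proposition 2.1(c) as $t\to t_*$. $\square$

One consequence is that rounding a point cannot noticeably increase its exit radius.

**COROLLARY 2.3.** *Let $1/Q\le\theta\le1/3$, $y\in\Omega_Q$, $\|U(y)\|\ge e^{-Q}$, and $r(z)\le e^Q$. If $\|y-z\|\le e^{-\operatorname{poly}(Q)}$ for a suitable polynomial, then $r(y)\le(1-\theta)^{-2}r(z)$.*

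**PROOF.** Let $\rho=\min\{r(y),3r(z)\}$, and consider $q=\varphi_y+z-y$ on $\mathbb D((1-\theta)\rho)$. By Proposition 2.1 and (1), Lemma 2.2 applies to $q$ with $Q$ replaced by $\operatorname{poly}(Q)$. Hence $r(z)\ge(1-\theta)^2\rho$. Since $3(1-\theta)^2>1$, we must have $\rho=r(y)$. $\square$

**3. Computing the exit radius.** Write $\varphi_z(t)=\sum_jc_jt^j$, and let $p_K$ be the Taylor polynomial of degree $K$. The following is a standard kind of computation with analytic functions (compare Müller 1987).

**PROPOSITION 3.1.** *For rational $z\in\Omega_Q$, the coefficients $c_0,\dots,c_K$ can be computed to within $e^{-k}$ in time polynomial in $Q$, $K$, $k$ and the bit size of $z$.*

**PROOF.** By (1), difference quotients give $U$ on $\Omega_{Q+1}$ to any accuracy in polynomial time. Choose $s=e^{-\operatorname{poly}(Q)}$ so that $\|\varphi_z-z\|\le e^{-Q}/4$ on $\mathbb D(s)$. By Cauchy's estimates, every $p_j$ satisfies the same bound on $\mathbb D(s/2)$.

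The vector $(j+1)c_{j+1}$ is the coefficient of $t^j$ in $U(p_j(t))$. The discrete Fourier transform at $J>j$ equally spaced points of $|t|=s/4$ gives this coefficient with error at most $e^{\operatorname{poly}(Q)}(2/s)^j2^{1-J}$. Each of the $K$ steps of this recursion amplifies earlier errors by at most $e^{\operatorname{poly}(Q,K)}$. So polynomially many points and digits suffice. $\square$

Suppose that $z\in\Omega_Q$, $r(z)\le e^Q$, and $1/Q\le\theta\le1/3$. By Proposition 2.1(a) and (1), $\|\varphi_z-z\|\le e^{\operatorname{poly}(Q)}$ on $\mathbb D((1-\theta/2)r(z))$. Therefore

$$\|\varphi_z(t)-p_K(t)\|\le e^{\operatorname{poly}(Q)}(1-\theta/2)^K\qquad\text{for }|t|\le(1-\theta)r(z). \tag{3}$$

In particular, $\varphi_z(t)$ can be computed to any accuracy in polynomial time when $|t|\le r(z)/2$.

**THEOREM 3.2.** *Let $z\in\Omega_Q$ be rational, with $\|U(z)\|\ge e^{-Q}$ and $r(z)\le e^Q$, and let $1/Q\le\theta\le1/4$. A rational $\rho$ with $|\log(\rho/r(z))|\le4\theta$ can be computed in time polynomial in $Q$ and the bit size of $z$.*

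**PROOF.** Take $K=\operatorname{poly}(Q)$ sufficiently large, and put $p=p_K$, $J=2K+1$, and $\omega=e^{2\pi i/J}$. Let $\rho$ be a trial radius between $e^{-\operatorname{poly}(Q)}$ and $e^Q$. Compute rational points $y_j$ within $e^{-K}$ of $p(\rho\omega^j)$ for $0\le j<J$. We say that $\rho$ *passes* if every $y_j$ lies in $\Omega$.

If $\rho\le(1-\theta)r(z)$, then $\rho$ passes, by (3) and Proposition 2.1(a). We show conversely that every passing $\rho$ satisfies $r(z)\ge(1-\theta)^3\rho$.

Let $t=\rho xe^{i\phi}$ with $0\le x\le1-\theta$. Checking on monomials, we find
$$p(t)=\frac1J\sum_jb_j\,p(\rho\omega^j),\qquad b_j=\sum_{|l|\le K}x^{|l|}e^{il\phi}\omega^{-lj},\qquad \frac1J\sum_jb_j=1 .$$
The $b_j$ are values of a truncated Poisson kernel. They are real, and
$$b_j\ge\frac{1-x}{1+x}-\frac{2x^{K+1}}{1-x}\ge\frac\theta4 .$$
The average of the points $p(\rho\omega^j)$ is $z$. Hence $p(t)$ is within $e^{-K}$ of a point $\frac\theta4z+(1-\frac\theta4)y$ with $y\in\Omega$. By concavity of $\delta$, the polynomial $p$ maps $\mathbb D((1-\theta)\rho)$ into the set where $\delta\ge\theta e^{-Q}/8$. So $\|U\circ p\|\le e^{\operatorname{poly}(Q)}$ on this disc, with a bound independent of $K$.

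Since $p\equiv\varphi_z$ modulo $t^{K+1}$, the polynomial $p'$ is the Taylor polynomial of degree $K-1$ of $U\circ p$. Cauchy's estimates now give
$$\|p'-U(p)\|\le e^{\operatorname{poly}(Q)}(1-\theta)^K\qquad\text{on }\mathbb D((1-\theta)^2\rho).$$
For large enough $K$, Lemma 2.2(b) applies to $p$ on this disc, with $Q$ replaced by $\operatorname{poly}(Q)$. It yields $r(z)\ge(1-\theta)^3\rho$.

Finally, test a geometric progression with ratio $1+\theta$ that starts at half the lower bound of Proposition 2.1(b) and ends at about $e^Q$. It has polynomially many terms. The largest passing term satisfies
$$\frac{1-\theta}{1+\theta}\le\frac\rho{r(z)}\le(1-\theta)^{-3}. \qquad\square$$

**4. The algorithm and its complexity.** Moving toward the point $t_*$ of Proposition 2.1(c) shrinks the exit radius by a constant factor, and the exit radius can be very small only near $\partial\Omega$. We must also keep $\|U\|$ and $|g|$ from collapsing on the way. A single potential takes care of all three requirements.

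Put $\delta_0=\epsilon/(4m)$. The algorithm below stops at once unless $\delta(a)\ge\delta_0$, so we assume this. By (1) and Proposition 2.1(b), there is an integer $S=\operatorname{poly}(m,B)\ge B$ such that $\|U(a)\|\ge e^{-S}$, and such that
$$\|U\|\le e^S\quad\text{and}\quad r\ge e^{-S}\qquad\text{wherever }\delta\ge\delta_0/8 .$$
Define the integers
$$\Lambda=20S^2/\eta,\qquad A=6\Lambda S/\eta,\qquad T=(A+1)S+4\Lambda S,$$
and the functions
$$W=g^AU,\qquad \lambda=\Lambda-\log r,\qquad \Psi=\log\|W\|+\lambda^2 .$$
Call $z$ *admissible* if $\delta(z)\ge\delta_0/8$, $\lambda(z)>0$, and $\Psi(z)\ge\Psi(a)$. In this section, "polynomial" refers to $m$, $B$ and $1/\eta$.

**PROPOSITION 4.1.** *The point $a$ is admissible. Every admissible $z$ satisfies*
$$3\le\lambda(z)\le\Lambda+S,\qquad \|U(z)\|\ge\|W(z)\|\ge e^{-T},\qquad |g(z)|\ge(1-\eta)|g(a)|,$$
*and $\Psi(z)-\Psi(a)\le T+S$.*

**PROOF.** We have $\lambda(a)\ge\Lambda-S$ and $\log\|W(a)\|\ge-(A+1)S$. We also have $\lambda(z)\le\Lambda+S$ and $\log\|W(z)\|\le S$. It follows that $\lambda(z)^2-\lambda(a)^2\le4\Lambda S$, which gives the bounds on $\|W(z)\|$ and on $\Psi(z)-\Psi(a)$. Next,
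$$\lambda(z)^2\ge\Psi(a)-S\ge(\Lambda-S)^2-(A+2)S\ge9,$$
because $AS=0.3\Lambda^2$ and $S\le\Lambda/20$. Finally,
$$A\log|g(z)/g(a)|\ge-2S-4\Lambda S\ge-\eta A. \qquad\square$$

**LEMMA 4.2.** *Let $z$ be admissible with $\delta(z)\ge\delta_0$, and let $\rho$ be within a factor $1.01$ of $r(z)$. Let $\Sigma$ be the square with vertices $(\pm1\pm i)\rho/3$. Every sufficiently fine polynomial grid on $\partial\Sigma$ contains a point $t$ with*
$$\Psi(\varphi_z(t))\ge\Psi(z)+0.02 .$$

**PROOF.** Write $r=r(z)$ and $\varphi=\varphi_z$. The square lies in $\mathbb D(r/2)$, and $|t|\ge0.33r$ on its boundary. Put $\mu(t)=\Lambda-\log|t-t_*|$. On $\Sigma$ this function is harmonic, and
$$\lambda(\varphi(t))\ge\mu(t)\ge3-\log1.5>0,\qquad \mu(0)=\lambda(z).$$
The Laplacian of $\mu^2$ is $2/|t-t_*|^2\ge8/(9r^2)$. Hence
$$\log\|W(\varphi(t))\|+\mu(t)^2-\frac{2|t|^2}{9r^2}$$
is subharmonic on $\Sigma$, and its value at $0$ is $\Psi(z)$. So some $t_1\in\partial\Sigma$ has $\Psi(\varphi(t_1))\ge\Psi(z)+0.024$. The point $\varphi(t_1)$ is admissible, and therefore $\|W(\varphi(t_1))\|\ge e^{-T}$.

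It remains to pass to a grid. On $\Sigma$ the function $r\circ\varphi$ is $1$-Lipschitz and at least $r/2$. So there is a segment $I\subset\partial\Sigma$ containing $t_1$, of length $|I|=r/\operatorname{poly}$, on which $(\lambda\circ\varphi)^2$ varies by at most $0.001$.

By Proposition 2.1(a), $\|W\circ\varphi\|\le e^S$ on $\mathbb D(3r/4)$. So on $\Sigma$ the map $W\circ\varphi$ is within $10^{-4}e^{-T}$ of a Taylor polynomial $R$ of polynomial degree $D$. Markov's inequality gives
$$\max_I\|R'\|\le\frac{2D^2}{|I|}\max_I\|R\| .$$
A grid of spacing at most $|I|/(2000D^2)$ therefore has a point $t\in I$ with $\|R(t)\|\ge0.999\max_I\|R\|$. There $\log\|W(\varphi(t))\|\ge\log\|W(\varphi(t_1))\|-0.002$, and the lemma follows. $\square$

The algorithm uses a rounding accuracy $\tau=e^{-\operatorname{poly}}$, which is chosen last. Let $e_1,\dots,e_m$ be the unit vectors.

**Algorithm 1.**

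- *Initialization.* Put $z=a$.
- *Iteration.* If one of the $4m$ points $z\pm\frac\epsilon2e_j$, $z\pm\frac{i\epsilon}2e_j$ lies outside $\Omega$, stop and output $z$. Otherwise do the following.
  1. Compute $\rho$ within a factor $1.01$ of $r(z)$, and form the grid of Lemma 4.2.
  2. For each grid point $t$, compute a rational $z_t$ within $\tau$ of $\varphi_z(t)$.
  3. Keep every $z_t$ with $\|W(z_t)\|\ge e^{-T-1}$, and discard every $z_t$ with $\|W(z_t)\|<e^{-T-2}$. Either decision is allowed in between.
  4. Estimate $\Psi$ to within $0.002$ at the points kept, and replace $z$ by the one with the largest estimate.

**THEOREM 4.3.** *Algorithm 1 solves the maximum modulus problem in time polynomial in $m$, $B$ and $1/\eta$.*

**PROOF.** If the stopping test succeeds, then $\delta(z)\le\epsilon$. If it fails, then $\delta(z)\ge\delta_0$ by convexity. We show by induction that every iterate is admissible and that each iteration raises $\Psi$ by at least $0.01$.

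Let $z$ be admissible with $\delta(z)\ge\delta_0$. Proposition 4.1 supplies the hypotheses of Theorem 3.2 with a polynomial $Q$. So Step 1 takes polynomial time, and so does Step 2, by (3). Proposition 2.1(a) gives $\delta(\varphi_z(t))\ge\delta_0/3$, and hence $\delta(z_t)\ge\delta_0/4$.

Choose $\theta=1/\operatorname{poly}$ so small that changing $\lambda\in[0,\Lambda+S]$ by $4\theta$ changes $\lambda^2$ by at most $0.001$. For each point kept, Corollary 2.3 gives
$$\lambda(z_t)\ge\lambda(\varphi_z(t))-3\theta>0$$
when $\tau$ is small enough. Thus Theorem 3.2 applies at $z_t$, and Step 4 takes polynomial time.

For the grid point $t$ of Lemma 4.2 we have $\|W(\varphi_z(t))\|\ge e^{-T}$. So $z_t$ is kept, and $\Psi(z_t)\ge\Psi(z)+0.018$. The point selected in Step 4 therefore gains at least $0.01$, and it is admissible. This completes the induction.

By Proposition 4.1 there are at most $100(T+S)$ iterations, and the output satisfies $|g(z)|\ge(1-\eta)|g(a)|$. An iteration moves $z$ by at most $e^{S+\Lambda}$, so all iterates have polynomial bit size.

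It remains to compare the output with $\Gamma$. Join consecutive iterates by the arc $\varphi_z([0,t])$ followed by the segment from $\varphi_z(t)$ to $z_t$. This produces a path $\gamma$ from $a$ to the output. Along $\gamma$,
$$\delta\ge\delta_0/4,\qquad \|U\|\ge e^{-\operatorname{poly}},\qquad \|F-F(a)\|\le e^{\operatorname{poly}}\tau ,$$
with polynomials independent of $\tau$. The bound on $\|U\|$ is Lemma 2.2(a), applied to $\varphi_z$ on $\mathbb D(3r(z)/4)$. The bound on $F$ holds because $F$ changes only on the rounding segments.

For $x\in\gamma$, solve
$$\dot y=-DF(y)^{+}\,(F(x)-F(a)),\qquad y(0)=x,$$
on $[0,1]$, where $DF^+$ is the Moore–Penrose inverse. For small enough $\tau$ the solution exists, stays within $e^{\operatorname{poly}}\tau$ of $x$, and meets only points where $DF$ has full rank. Its endpoint satisfies $F(y(1))=F(a)$, depends continuously on $x$, and equals $a$ when $x=a$. All these endpoints therefore lie in $\Gamma$. Taking $\tau$ small enough gives the two remaining requirements. $\square$

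**5. Zeros of holomorphic maps.** Our first application is a minimum modulus principle for maps. It needs no regularity at the starting point.

**THEOREM 5.1.** *Let $\Omega\subset\mathbb C^n$ be open and convex, and let $f:\Omega\to\mathbb C^n$ be holomorphic, both given by oracles. Assume $\|z\|,\|f(z)\|\le e^B$ on $\Omega$. Let $a\in\Omega$ and $\epsilon\in(0,1)$ be rational, of bit size at most $B$, and let $1/\eta$ be a positive integer. In deterministic time polynomial in $n$, $B$ and $1/\eta$, one can find a rational $z\in\Omega$ such that either*

(i) $\|f(z)\|\le\epsilon$, *or*

(ii) $\operatorname{dist}(z,\partial\Omega)\le\epsilon$ *and* $\|f(z)\|\le(1+\eta)\|f(a)\|$.

*In particular, if $\|f\|>(1+\eta)\|f(a)\|$ within distance $\epsilon$ of the boundary, the output satisfies* (i).

**PROOF.** We may assume $\|f(a)\|\ge\epsilon/2$ and $\delta(a)\ge\epsilon/(4n)$. Otherwise, evaluating $f(a)$ or running the stopping test of Algorithm 1 shows that $a$ is a valid output.

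Put $\sigma_0=\eta\epsilon3^{-B}/100$. The open discs of radius $\sigma_0/(2n+2)$ about the numbers $j\sigma_0/(n+1)$, $1\le j\le n+1$, are disjoint. One of them contains no eigenvalue of $-Df(a)$. By approximating the $n+1$ determinants, we find $\sigma\le\sigma_0$ with
$$|\det(Df(a)+\sigma I)|\ge\tfrac12\bigl(\sigma_0/(2n+2)\bigr)^n .$$
The map $\tilde f(z)=f(z)+\sigma(z-a)$ is within $\eta\epsilon/50$ of $f$ on $\Omega$.

Let $R=8\cdot3^B/\epsilon$. Apply Theorem 4.3, after scaling, on $\Omega\times\mathbb D(R)$, with starting point $(a,1)$ and
$$H(z,u)=(u\tilde f(z),\,u),\qquad g(z,u)=u .$$
The Jacobian determinant at the starting point is $\det D\tilde f(a)$. We obtain $(z,u)$ with
$$|u|\ge1-\eta/4,\qquad \|u\tilde f(z)-f(a)\|\le\eta\epsilon/100,$$
and with $|u|\ge R/2$ or $\delta(z)\le\epsilon$. Hence
$$\|f(z)\|\le\frac{\|f(a)\|+\eta\epsilon/100}{|u|}+\frac{\eta\epsilon}{50}.$$
In the first case this is at most $\epsilon$. In the second it is at most $(1+\eta)\|f(a)\|$. $\square$

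The boundary inequality cannot be replaced by the promise that a zero exists, unless $\mathcal P=\mathcal{NP}$. Indeed, for $f_j=z_j^2-z_j$ on a thin neighbourhood of a polytope, finding a zero is $0/1$ programming.

**6. Colourful linear algebra with algebraic colours.** Forms are given by their rational coefficients, with degrees in unary. The proofs use only exact evaluation in polynomial time and a bound on the unit ball, so forms given as determinants are equally acceptable. In this section and the next, $\epsilon\in(0,1)$, and running times are polynomial in the input size and $\log(1/\epsilon)$.

**THEOREM 6.1.** *Given a presented cone $X\subset\mathbb C^m$ and forms $f_1,\dots,f_n$ of positive degrees, with $n<\dim X$, one can find in deterministic polynomial time a rational $z\ne0$ with*
$$\operatorname{dist}(z,X)\le\epsilon\|z\|,\qquad |f_j(z)|\le\epsilon\|z\|^{\deg f_j}\quad(1\le j\le n).$$

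**PROOF.** The case $m=1$ is trivial. By adding zero linear forms, assume $\dim X=n+1$. Let $X$ be presented by $G_1,\dots,G_c$ and $a$, so that $m=c+n+1$. Number the coordinates so that $dz_1,\dots,dz_{n+1}$ and the $dG_i(a)$ form a basis. Put
$$H=(G_1,\dots,G_c,\ f_1+\sigma z_1,\dots,f_n+\sigma z_n,\ z_{n+1}).$$
Then $\det DH(a)$ is a nonzero polynomial in $\sigma$ of degree $n$. It is nonzero at one of $n+1$ equally spaced values $\sigma\in(0,\epsilon/2]$. Its value there is rational of polynomial bit size, so it is at least $e^{-\operatorname{poly}}$ in modulus.

Apply Theorem 4.3, with $g=1$, on the ball of radius $R$ about $0$. Here $R>\|a\|$ is an integer of polynomial bit size with
$$\epsilon(R-1)/2\ge1+\max_j|f_j(a)+\sigma a_j| .$$
The curve $\Gamma$ is connected and contains $a$. It consists of zeros of the $G_i$ at which their gradients are independent, and each such point lies on exactly one component of the zero set. Hence $\Gamma\subset X$. The output satisfies $\|z\|\ge R-1\ge1/\epsilon$ and $\operatorname{dist}(z,X)\le1$, and
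$$|f_j(z)|\le|f_j(a)+\sigma a_j|+1+\sigma\|z\|\le\epsilon\|z\|\le\epsilon\|z\|^{\deg f_j}. \qquad\square$$

**THEOREM 6.2.** *The colourful dependence problem can be solved in deterministic polynomial time.*

**PROOF.** Let $a_i$ be the point in the presentation of $X_i$. The product $X_1\times\dots\times X_k$ is presented by all the forms together with $(a_1,\dots,a_k)$. Put $\kappa=\epsilon/(6k^2)$. Apply Theorem 6.1 to the $d$ coordinates of $\sum_ix_i$, with accuracy $\kappa\epsilon/d$. For the analysis, scale the output so that $\|x\|=1$.

Let $I=\{i:\|x_i\|\ge\kappa\}$, and let $x_j$ be a longest component, so that $\|x_j\|\ge1/k$. Define
$$s_i=a_i\ \ (i\notin I),\qquad s_i=x_i\ \ (i\in I\setminus\{j\}),\qquad s_j=-\sum_{i\in I\setminus\{j\}}x_i .$$
These vectors are linearly dependent. For $i\in I\setminus\{j\}$ we have $\operatorname{dist}(s_i,X_i)\le\kappa\epsilon\le\epsilon\|s_i\|$. Also $\|s_j-x_j\|\le(k+1)\kappa$. It follows that $\operatorname{dist}(s_j,X_j)\le3k\kappa=\epsilon/(2k)$ and $\|s_j\|\ge1/(2k)$. $\square$

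The threshold on the total dimension is sharp for computation as well as for existence.

**PROPOSITION 6.3.** *For presented cones whose total dimension equals the ambient dimension, deciding whether there are linearly dependent nonzero $s_i\in X_i$ is $\mathcal{NP}$-hard. This holds even if one cone is a subspace and the others are cones over plane conics.*

**PROOF.** Let $u_1,v_1,\dots,u_n,v_n$ be rational linear forms in $n$ variables. Bárány and Onn (1997, Theorem 5.5) proved that it is $\mathcal{NP}$-complete to decide whether the $n$ products $u_iv_i$ have a common nonzero complex zero. If the $2n$ forms have a common nonzero zero the answer is yes, so assume they do not.

In $(\mathbb C^3)^n$, let $X_i$ be the cone $\{(p,q,s):pq=s^2\}$ in the $i$th block, presented at the point $(1,1,1)$. Let $X_0$ be the $n$-dimensional subspace of vectors $((u_i(x),v_i(x),0))_{i}$. The total dimension is $3n$. A dependent colourful set exists exactly when $X_0$ meets $X_1\times\dots\times X_n$ outside the origin. This happens exactly when the products have a common nonzero zero. $\square$

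**7. Subspace colours and sparse systems.** We now treat two varieties whose natural equations, or natural ambient space, are exponentially large. The generality of Theorems 4.3 and 5.1 lets us work with parameters instead.

First let the colours be $n\le k(d-k)$ subspaces of codimension $k$ in $\mathbb C^d$. They have a colourful set of nonzero vectors of rank at most $k$, because some $k$-plane meets them all. Finding such a plane is the hypersurface Schubert problem; see Huber, Sottile and Sturmfels (1998) for homotopy algorithms and the connection with pole placement.

**THEOREM 7.1.** *Given $1\le k<d$ and $n\le k(d-k)$ rational subspaces $S_i\subset\mathbb C^d$ of codimension $k$, one can find in deterministic polynomial time a rational $k$-dimensional subspace that contains, for each $i$, a unit vector within $\epsilon$ of $S_i$.*

**PROOF.** Write $S_i=\ker M_i$ with $M_i$ of size $k\times d$. For a $d\times k$ matrix $Y$ of rank $k$, put
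$$\Delta(Y)=\frac{\|(\det M_iY)_{i\le n}\|}{\sqrt{\det Y^*Y}} .$$
This depends only on the column space $E$ of $Y$, and it is at most $e^{\operatorname{poly}}$. If $\Delta(Y)\le\epsilon_1$, then $E$ contains, for each $i$, a unit vector $v$ with $\|M_iv\|\le\epsilon_1^{1/k}$. So it suffices to reach $\Delta\le\epsilon_1$ for a suitable $\epsilon_1=e^{-\operatorname{poly}}$.

Given $E$, compute rational orthogonal bases $Y_0$ of $E$ and $Y_1$ of $E^\perp$. Scale them to have column lengths in $[1/2,1]$ and $[1,2]$, respectively. For $Y=Y_0+Y_1Z$ we then have, with the Frobenius norm,
$$\det Y^*Y\ge(1+\|Z\|^2)\det Y_0^*Y_0 .$$
Apply Theorem 5.1 to $f(Z)=(\det M_i(Y_0+Y_1Z))_i$, padded with zeros, on the ball $\|Z\|<1$. Take $a=0$, $\eta=1/10$, and accuracy $\min\{1/10,\,2^{-k-1}\epsilon_1\}$. In case (i) we get $\Delta(Y)\le\epsilon_1/2$. In case (ii) we get $\|Z\|\ge0.9$, and hence
$$\Delta(Y)\le\frac{1.1}{\sqrt{1.81}}\,\Delta(Y_0)\le0.82\,\Delta(Y_0).$$
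The singular values of $Y$ lie in $[1/2,3]$. So $Y$ can be rounded to a fixed polynomial number of digits while changing $\Delta$ by at most $\epsilon_1/100$. Polynomially many repetitions reach $\Delta\le\epsilon_1$. $\square$

The second application uses an unbounded domain and transcendental functions.

**THEOREM 7.2.** *Let $\mathcal A\subset\mathbb Z^n$ be a finite set, written in binary, that affinely spans $\mathbb R^n$. Let $c_{j\alpha}$ be rational, for $1\le j\le n$ and $\alpha\in\mathcal A$. In deterministic polynomial time one can find a rational $w\in\mathbb C^n$ such that $x=(e^{w_1},\dots,e^{w_n})$ satisfies*
$$\Bigl|\sum_{\alpha\in\mathcal A}c_{j\alpha}x^\alpha\Bigr|\le\epsilon\max_{\alpha\in\mathcal A}|x^\alpha|\qquad(1\le j\le n).$$
*Thus $x$ is an exact root of a system with the same set $\mathcal A$ in which each coefficient has changed by at most $\epsilon$.*

**PROOF.** Add a variable $w_0$, and put $y_\alpha=\exp(w_0+\alpha\cdot w)$. Choose an integer $R$, of polynomial magnitude, with
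$$\epsilon e^{R-1}/2\ge2+\max_j\sum_\alpha|c_{j\alpha}| .$$
Let $\Omega$ be the polyhedron defined by $\operatorname{Re}(w_0+\alpha\cdot w)<R$ for all $\alpha\in\mathcal A$. On it $|y_\alpha|\le e^R$. Choose affinely independent $\alpha_0,\dots,\alpha_n\in\mathcal A$, and put
$$h_j=\sum_\alpha c_{j\alpha}y_\alpha+\sigma y_{\alpha_j}\quad(1\le j\le n),\qquad h_{n+1}=y_{\alpha_0}.$$
The determinant of $DH(0)$ is a polynomial in $\sigma$ of degree $n$ with nonzero leading coefficient. As in the proof of Theorem 6.1, choose $\sigma\le\epsilon/2$ at which it does not vanish.

Apply Theorem 4.3 with $a=0$ and $g=1$. At sufficient accuracy the output has $\max_\alpha|y_\alpha|\ge e^{R-1}$ and $|h_j-h_j(0)|\le1$ for $j\le n$. Hence
$$\Bigl|\sum_\alpha c_{j\alpha}y_\alpha\Bigr|\le\sum_\alpha|c_{j\alpha}|+2+\sigma\max_\alpha|y_\alpha|\le\epsilon\max_\alpha|y_\alpha| .$$
Divide by $|e^{w_0}|$. For the last assertion, adjust the coefficient of a largest monomial in each equation. $\square$

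**8. Discussion.** Theorem 4.3 places its output near the true curve $\Gamma$, and Theorems 6.1 and 6.2 place theirs near the true cones. The additional equations are satisfied only up to a small residual, or after a small change of the data. We do not claim closeness to an exact solution of the unperturbed system, which can be doubly exponentially sensitive. We have made no attempt to optimize the polynomials.

The method does not give a deterministic answer to the question of Bárány and Onn about *positive* dependence. Three real rays that sum to zero are the large-scale shape of the complex curve $1+e^{w_1}+e^{w_2}=0$, so the two settings are related. But resolving that shape to relative accuracy $\epsilon$ involves function values of order $e^{1/\epsilon}$, and Theorem 4.3 then yields only a bound polynomial in $1/\epsilon$. Whether a positively dependent colourful set can be found in deterministic polynomial time remains open.
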